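\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Tight Bound on the Reassignments of Lex-Min FirstFit\\
in Interval-Constrained Bipartite Matching over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interval-constrained bipartite matching over time, jobs arrive online, each
with an interval of feasible time slots, and an accepted job may be reassigned
until its slot has passed. The FirstFit algorithm of Abels, Anapolska and
B\"using inserts every job along a shortest augmenting path and, under their
lex-min rule, chooses the lexicographically smallest such path. They showed
that it can make $\Omega(n\log n)$ reassignments on $n$ jobs and left the upper
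bound open.

We show that the worst case is $\Theta(n\log^2 n/\log\log n)$. The lower bound
is for the lex-min rule and holds even if no time passes between arrivals. The
upper bound holds for every choice among shortest paths and for arbitrary
arrival times.

Further, we show that no choice among shortest paths avoids $\Omega(n\log n)$
reassignments, and that FirstFit makes $O(n\log^2 n)$ reassignments over time
when the feasible sets are arbitrary.
\end{abstract}

\section{Introduction}

A clinic receives a request for an appointment, but all suitable slots are
taken. It can still accept the patient by moving another appointment, which may
in turn displace a third one. A natural policy is to disturb as few patients as
possible for each request. Every such change affects the room left for later
requests, however, so the total number of changes is much harder to predict.

Abels, Anapolska and B\"using~\cite{AAB} model this process as
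\emph{Interval-Constrained Bipartite Matching over Time} (ICBMT). Patients are
jobs with intervals of feasible slots, and appointments in the past cannot be
changed. The version with arbitrary feasible sets is called BMT. The policy
above is their algorithm FirstFit, and they determine its competitive ratio for
the number of accepted jobs, which is $\frac23$. For the number of reassignments
they prove a lower bound of $\Omega(n\log n)$. An earlier version of their paper
conjectures that this is tight. We determine by how much the bound can be
raised.

\subsection{Related work}

If no time passes, FirstFit is a special case of the Shortest Augmenting Path
strategy (SAP) for online bipartite matching with reassignments. Grove et
al.~\cite{GKKV} prove a tight bound of $\Theta(n\log n)$ reassignments for jobs
with two feasible slots. SAP makes $O(n\log n)$ reassignments in expectation for
random arrival orders~\cite{CDKL} and in the worst case on forests~\cite{BLSZ}.
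Chaudhuri et al.~\cite{CDKL} conjecture the same bound in general. Bernstein,
Holm and Rotenberg~\cite{BHR} prove an upper bound of $O(n\log^2n)$. Whether
their bound survives when slots become fixed is left open in~\cite{AAB}, both
with and without interval constraints.

Recently, Balig\'acs et al.~\cite{BBPSZ} proved a lower bound of
$\Omega(n\log^2n)$ in the \emph{malicious} setting, where an adversary replaces
the matching before each arrival. Their instances come from graphs of high
girth. For the ordinary setting, they report $\Omega(n\log n)$ and
$O(n\log^2n)$ as the best known bounds. Our adversary cannot touch the matching
and may only use intervals. Online matching with interval constraints and no
reassignments is studied by Feng et al.~\cite{FTWW}.

\subsection{Our contribution}

To choose between shortest paths, \cite{AAB} uses the \emph{lex-min} rule, which
takes the lexicographically smallest sequence of slots. We construct interval
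instances on which this algorithm makes $\Omega(n\log^2n/\log\log n)$
reassignments (Theorem~\ref{thm:lower}). All jobs have the same arrival time.
Hence, the conjectured $O(n\log n)$ bound also fails for SAP with this
tie-breaking rule, already on convex bipartite graphs.

This lower bound cannot be improved. Under interval constraints, FirstFit makes
$O(n\log^2n/\log\log n)$ reassignments, for all arrival times and all path choice
rules (Theorem~\ref{thm:upper}).

We also answer two further questions from~\cite{AAB}. Every path choice rule,
deterministic or randomized, needs $\Omega(n\log n)$ reassignments
(Theorem~\ref{thm:rules}). Without interval constraints, the $O(n\log^2n)$ bound
does carry over to the over-time setting (Theorem~\ref{thm:bmt}).
Table~\ref{tab} lists the results. We do not know whether some other path choice
rule achieves $O(n\log n)$ on intervals. Our lower bounds say nothing about
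algorithms that use longer paths or reassign proactively.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
setting & path choice & lower bound & upper bound\\\hline
ICBMT & lex-min & $\Omega(n\log^2n/\log\log n)$ & $O(n\log^2n/\log\log n)$\\
ICBMT & every rule & $\Omega(n\log n)$ & $O(n\log^2n/\log\log n)$\\
BMT & every rule & $\Omega(n\log n)$~\cite{GKKV} & $O(n\log^2n)$
\end{tabular}
\caption{Worst-case number of reassignments of FirstFit on $n$ jobs.}\label{tab}
\end{table}

\subsection{Problem definition and preliminaries}

Slots are positive integers, and each holds at most one job. Jobs are revealed
one by one, with non-decreasing arrival times. Job $j$ has a finite set $S_j$ of
feasible slots, all later than its arrival time. We say that $j$ \emph{covers}
these slots. In ICBMT, every $S_j$ is an interval. The slots up to the current
time, and the jobs in them, are \emph{fixed}. In \emph{Static} ICBMT, all jobs
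arrive at time~$0$.

An \emph{augmenting path} for a new job $j$ is a sequence $(s_0,\dots,s_k)$ of
distinct non-fixed slots such that $j$ covers $s_0$, the job in $s_{i-1}$ covers
$s_i$, and $s_k$ is free. Using the path assigns $j$ to $s_0$ and moves the job
in $s_{i-1}$ to $s_i$. Its \emph{cost} is the number $k$ of reassignments.
FirstFit rejects $j$ if there is no augmenting path. Otherwise, it uses a
shortest one and, among those, one with the earliest target slot $s_k$. A
\emph{path choice rule}, such as lex-min, breaks the remaining ties. The cost of
a job is the cost of its path. We write $\log$ for the binary logarithm.

\begin{remark}\label{rem:short}
If a job on a shortest path receives slot $s_i$, then it covers none of
$s_{i+1},\dots,s_k$.
\end{remark}

\section{Reassignments by FirstFit: lower bounds}

\begin{theorem}\label{thm:lower}
With the lex-min rule, FirstFit makes $\Omega(n\log^2n/\log\log n)$
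reassignments in the worst case on $n$ jobs, even on instances of Static ICBMT.
\end{theorem}

We connect many copies of the triangle instance of~\cite{AAB} into a chain. A
wave of augmenting paths from left to right reassigns the jobs of the chain
$\Omega(\log n)$ times on average, and a wave from right to left restores the
chain. The jobs that start one wave serve as exits for the next. These new exits
lead to the free slots only by a long detour, so the current wave ignores them.
To leave room for the detours, each wave has fewer paths than the previous one
by a polylogarithmic factor. This allows $\Theta(\log n/\log\log n)$ waves.

\subsection{The triangle}

Let $c=2^h$, and let $b(d)$ be the least power of two that is at least $d$. Then
\begin{equation}\label{eq:sum}
\sum_{d=1}^c \frac{c}{b(d)}=c\Bigl(1+\frac h2\Bigr).
\end{equation}
The next lemma is the lower bound of~\cite{AAB}. We include a proof because we
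need the exact paths.

\begin{lemma}[\cite{AAB}]\label{lem:triangle}
Let jobs with intervals $[1,d]$ arrive in the order $d=c,c-1,\dots,1$. The
lexicographically smallest shortest path for job $d$ visits $c/b(d)$ slots. In
the end, job $d$ occupies slot $d$.
\end{lemma}

\begin{proof}
For $b=c,c/2,\dots,1$, cut $[1,c]$ into pieces of length $b$. We claim that just
before job $b$ arrives, the last piece is free, and the $i$-th slot of every
other piece holds a job whose interval ends at the $i$-th last slot of the next
piece. This is trivial for $b=c$.

Given the claim for $b$, job $b+1-i$ uses the $i$-th slot of every piece, for
$i=1,\dots,\lceil b/2\rceil$. Indeed, this path is feasible because
$i\le b+1-i$. No job reaches beyond the next piece, so every path visits all
pieces. By induction on $i$, the first $i-1$ slots of each piece hold jobs that
do not reach beyond their own piece, so no shortest path uses them. For $b\ge2$,
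these $b/2$ augmentations produce the claimed assignment for $b/2$. The final
assignment is the only perfect matching.
\end{proof}

\subsection{The instance}

Let $h$ be large, and set
\[
\mu=h^2,\qquad N=\lfloor h/\log\mu\rfloor,\qquad m=c\mu^N\le c^2,\qquad
D_q=2ch\mu^{q-1}.
\]

\paragraph{The chain.}
The \emph{chain} is a sequence of consecutive blocks of slots
\[
E_0\;A_1\,B_1\;E_1\;A_2\,B_2\;E_2\;\cdots\;A_m\,B_m\;E_m .
\]
The blocks $E_1,\dots,E_{m-1}$ have one slot each, and all other blocks have $c$
slots. We call $E_k$ \emph{gate} $k$ and $A_k\cup B_k$ \emph{link} $k$. Link $k$
has \emph{triangle jobs} $d=1,\dots,c$, where job $d$ covers the last $d$ slots
of $A_k$ and the first $d$ slots of $B_k$. The earliest of these slots is its
\emph{home}. For $0\le k\le m$, there are $c$ identical \emph{$k$-carriers} with
interval $B_k\cup E_k\cup A_{k+1}$, where $B_0=A_{m+1}=\emptyset$.

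\paragraph{The phases.}
The jobs that cause reassignments are called \emph{requests} and arrive in
phases $q=1,\dots,N$. Phase $q$ has the requests $i=1-c,\dots,m/\mu^q-1$, in this
order. Their number is $n_q=m/\mu^q+c-1\le2m/\mu^q$. If $q$ is odd, request $i$
has
\[
\text{\emph{start gate} }\ \max\{i\mu^q,0\}\qquad\text{and}\qquad
\text{\emph{end gate} }\ \min\{(i+c)\mu^q,m\}.
\]
If $q$ is even, we mirror these gates by $k\mapsto m-k$. A start gate of a phase
is the start gate of exactly as many of its requests as it has slots, and the
same holds for end gates. Every end gate of phase $q+1$ is a start gate of phase
$q$.

\paragraph{The ramps.}
On each side of the chain there is a \emph{ramp}, which consists of blocks
called \emph{steps} $1,\dots,D_N$. Step $\beta$ has $\sum_{q:D_q\ge\beta}n_q$
slots. A last block $F$ has $\sum_qn_q$ slots. From left to right, the layout is
\[
\text{left steps }1,\dots,D_N;\qquad\text{chain};\qquad
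\text{right steps }D_N,\dots,1;\qquad F .
\]
There is one \emph{ramp job} per ramp slot. A ramp job of step $\beta\ge2$
covers steps $\beta$ and $\beta-1$ of its ramp. A ramp job of step $1$ covers
everything from the beginning of its step to the end of $F$. The \emph{ramp of
phase $q$} is the right ramp if $q$ is odd and the left ramp otherwise.

A \emph{$q$-exit} at a gate is a job whose interval is the smallest one
containing this gate and step $D_q$ of the ramp of phase $q$. A request of phase
$q<N$ whose start gate is an end gate of phase $q+1$ is a $(q+1)$-exit at that
gate. Every other request covers only its start gate.

\paragraph{The initial assignment.}
Before phase $1$, triangle jobs are at home, ramp jobs are in their steps, the
$0$-carriers are in $E_0$, and the $k$-carriers are in $B_k$ for $k\ge1$. The end
gates of phase $1$ are filled with $1$-exits. Each remaining gate holds a job
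that covers only this gate. Thus, exactly the slots of $F$ are free. We reveal
these jobs in the order of their intended slots. Each then finds its intended
slot to be the earliest free one, so FirstFit produces this assignment.

\subsection{The paths chosen by FirstFit}

\begin{lemma}\label{lem:paths}
The path of a request of phase $q$ displaces a carrier from its start gate,
crosses the links up to its end gate, and displaces a $q$-exit from that gate.
It then displaces one previously unmoved ramp job from each of the steps
$D_q,\dots,1$ of the ramp of phase $q$ and ends in $F$. Link $k$ is crossed as
follows.
\begin{enumerate}
\item[(i)] Let $q$ be odd, and let $d$ triangle jobs of the link be at home. The
path visits the home of job $d$ and then the $c/b(d)$ slots of $B_k$ given by
Lemma~\ref{lem:triangle}. The last of them holds a $k$-carrier.
\item[(ii)] Let $q$ be even. The $d$-th crossing in the phase visits the $d$-th
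slot of $B_k$ and then the home of job $d$, which holds a $(k-1)$-carrier.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction over the requests and first describe the assignment that paths
of this form produce.

Each link is crossed $c$ times per phase. A single-slot gate used in the phase
is first an end gate, which leaves a carrier in it. Later it is a start gate,
which removes the carrier and leaves a request. After an odd phase, triangle job
$d$ is in the $d$-th slot of $B_k$, the $k$-carriers fill $A_{k+1}$ for $k<m$,
and the $m$-carriers fill $E_m$. After an even phase, triangle jobs are back at
home and carriers are back in their initial blocks. In both cases, the exits in
the chain are exactly those that fill the end gates of the next phase.

Hence, the current request finds a carrier in its start gate, and the links
behind this gate have been crossed $c$ times in this phase. The nearest
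remaining $q$-exit is in its end gate, and all $(q+1)$-exits are at or behind
its start gate. The steps above $D_q$ of both ramps are untouched. By the choice
of the block sizes, each of the steps $1,\dots,D_q$ still has an unmoved ramp
job, and $F$ has a free slot.

\emph{The ramp of phase $q$.}
Among the jobs outside $F$, only the ramp jobs of step $1$ reach $F$, and they
cover all of it. So a shortest path ends directly after its first such job, and
the choice of the target slot does not restrict the rest of the path.

For now, consider only paths that avoid the other ramp.
Remark~\ref{rem:short} also holds for the shortest among them. Such a path can
leave the chain only through a $q$-exit. It must then visit each of the steps
$D_q,\dots,1$, and one slot per step suffices. This slot must hold an unmoved
ramp job, because a job that was moved into a step covers no lower step. It
remains to find the lexicographically smallest shortest way to a $q$-exit.

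\emph{The chain in an odd phase.}
No job located in the chain to the left of the start gate reaches beyond this
gate. So the path displaces a carrier from the start gate, and by
Remark~\ref{rem:short} it begins there.

Suppose that the path has just displaced a $(k-1)$-carrier, has not gone beyond
$E_{k-1}$, and that link $k$ lies before the end gate. To get beyond $A_k$, it
must displace a triangle job from $A_k$. The carrier covers $A_k$, so this
happens next, and $A_k$ is not visited again. To get beyond $B_k$, the path must
displace a $k$-carrier from $B_k$. Until then, it meets only triangle jobs of
link $k$ and stays in $B_k$. After the last link, the displaced carrier covers
the end gate and takes the slot of a $q$-exit.

All $k$-carriers are identical, so the crossings can be chosen independently.
Each is therefore the lexicographically smallest shortest crossing of its link.
The triangle jobs at home are $1,\dots,d$. Job $d$ has the earliest home and its
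interval contains those of the others, so it is chosen. Inside $B_k$, we are in
the situation of Lemma~\ref{lem:triangle}, with the slots of $k$-carriers in the
role of free slots. This gives~(i).

\emph{The chain in an even phase.}
By the mirrored argument, the path begins with a carrier in the start gate. For
each link $k$ before the end gate, it must displace a triangle job from $B_k$
and then a $(k-1)$-carrier from $A_k$. Before the $d$-th crossing, jobs
$1,\dots,d-1$ have returned home, so the earliest triangle job in $B_k$ is job
$d$. Its earliest feasible slot is its home, which holds a $(k-1)$-carrier. This
crossing has only two slots, so it is the lexicographically smallest shortest
one. This gives~(ii).

\emph{The other ramp.}
Divide the chain into segments of $\mu^q$ links, numbered $1,2,\dots$ in the
direction of the phase. Request $i$ crosses the segments $z$ with $i<z\le i+c$.
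In an odd phase, it finds $d=z-i$ triangle jobs at home in each link of segment
$z$. These values of $d$ are distinct. By~\eqref{eq:sum}, the path described
above visits at most
\[
2+\mu^q\sum_{d=1}^c\Bigl(1+\frac c{b(d)}\Bigr)
=2+\mu^qc\Bigl(2+\frac h2\Bigr)\le ch\mu^q=\tfrac12D_{q+1}
\]
slots of the chain. In an even phase, it visits at most $2+2c\mu^q$ of them,
which is less. Since $\mu>4$, its cost is at most
$\frac12D_{q+1}+D_q<D_{q+1}-D_q$.

A shortest path can enter the other ramp only through a $(q+1)$-exit, possibly
the request itself. It then has to pass all the untouched steps
$D_{q+1},\dots,D_q+1$, which costs at least $D_{q+1}-D_q$. Hence, no shortest
path enters the other ramp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each ramp has $\sum_qn_qD_q\le4Nchm/\mu\le4cm$ slots. The chain has
$2cm+m-1+2c$ slots, and there are at most $m$ requests. So the instance has at
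most $11cm\le11\cdot8^h$ jobs. By Lemma~\ref{lem:paths} and~\eqref{eq:sum}, each
odd phase makes at least $mch/2$ reassignments. The average number of
reassignments per job is thus $\Omega(Nh)=\Omega(h^2/\log h)$.

Given $n$, take the largest $h$ with $11\cdot8^h\le n$. Place as many copies of
the instance as possible on disjoint time intervals, and add jobs with private
slots to reach $n$ jobs. The copies contain at least $n/2$ jobs, and
$h=\Theta(\log n)$.
\end{proof}

\subsection{Other path choice rules}

It is conjectured in~\cite{AAB} that no deterministic path choice rule beats the
order $n\log n$, and randomized rules are suggested as an alternative. Neither
kind does. The proof lays out the doubling idea of Grove et al.~\cite{GKKV} on
the time axis.

\begin{theorem}\label{thm:rules}
There are instances of Static ICBMT with $n$ jobs on which FirstFit makes
$\Omega(n\log n)$ reassignments under every path choice rule.
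\end{theorem}

\begin{proof}
As above, we can prescribe the initial assignment of a prefix of the slots and
leave a large free block $F$ behind it. A \emph{long} job covers all slots from
its own to the end of $F$. A \emph{left run} is a block with a long job in its
first slot, in which every other job covers exactly its own and the preceding
slot. A \emph{right run} has a long job in its last slot, and every other job
covers exactly its own and the following slot. A single long job is a run of
both kinds.

Take a left run of length $\lambda$, followed by one occupied slot $s$ and a
right run of length $\lambda$. If the job in $s$ covers $[s,s+1]$, reveal a job
with interval $[s-1,s]$. Its two routes cost $\lambda$ and $\lambda+1$, so it
uses the left run, and the whole block becomes a right run. If the job in $s$
covers $[s-1,s]$, a new job with interval $[s,s+1]$ likewise produces a left
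run. Recursively, we obtain a run of either kind of length $2^{k+1}-1$ from
fewer than $3\cdot2^k$ jobs. No ties occur, and each of the $k$ levels of the
recursion costs at least $2^{k-1}$.
\end{proof}

\section{Reassignments by FirstFit: the matching upper bound}

\begin{theorem}\label{thm:upper}
Under every path choice rule, FirstFit makes $O(n\log^2n/\log\log n)$
reassignments on every instance of ICBMT with $n$ jobs.
\end{theorem}

Fix a run of FirstFit. Rejected jobs change nothing, so we assume that all $n$
jobs are accepted. Occupied slots stay occupied. Hence, the set $U$ of slots
that are ever occupied has size $n$.

\subsection{Levels and the core}\label{sec:core}

This subsection does not use the interval constraints. Let $I_j=S_j\cap U$ while
job $j$ is not fixed. Afterwards, let $I_j$ consist of its slot alone. Job $j$ is
\emph{inside} $T\subseteq U$ if $I_j\subseteq T$. The \emph{surplus} $\sigma(T)$
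is $|T|$ minus the number of present jobs inside $T$. Equivalently, it is the
number of slots of $T$ that do not hold a job inside $T$. It is nonnegative and
never increases.

The \emph{level} $\ell(s)$ of a slot is the least cost of an augmenting path for
a hypothetical new job that covers only $s$. It is $\infty$ if there is no such
path, in particular if $s$ is fixed. When a job of cost $k$ arrives, all its
slots have level at least $k$. Moreover, for $s\in U$ and an integer
$\lambda\ge0$,
\begin{equation}\label{eq:level}
\ell(s)>\lambda\quad\Longrightarrow\quad
s\text{ holds a job }j,\text{ and all slots of }I_j\text{ have level at least }\lambda .
\end{equation}

Levels never decrease, by the usual argument of Edmonds and Karp~\cite{EK}.
Fixing a slot only removes paths. In an augmentation, every job on the path
receives a feasible slot of minimum level. So the old levels still satisfy
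$\ell(s)\le1+\ell(s')$ whenever the job in a non-fixed slot $s$ covers $s'$. They
vanish on free slots and are therefore lower bounds on the new levels.

For the analysis, we maintain a growing set $P\subseteq U$ of small surplus, the
\emph{core}. It plays the role of the servers of high necessity in~\cite{BHR}.
It depends on a number $\eps>0$ and a strictly increasing set function $W$ with
$W(\emptyset)=0$. Define $\tau(T)$ like $\sigma(T)$, except that a job keeps its
set $S_j\cap U$ if its slot is in the core when it becomes fixed. Then
$\tau\ge\sigma\ge0$, and $\tau$ is submodular.

An \emph{event} is the insertion of one job or the fixing of one slot. It
decreases each value $\tau(T)$ by $0$ or $1$. We begin with $P=\emptyset$. At the
start and after every event, we replace $P$ by an inclusion-wise maximal
minimizer of $\tau-\eps W$ among the supersets of $P$. A job is \emph{absorbed}
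if it is inside the core when it arrives. Write
\[
g(T)=\tau(P\cup T)-\tau(P),\qquad V(T)=W(P\cup T)-W(P).
\]

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] Between events, $g(T)>\eps V(T)$ for all $T\not\subseteq P$. Also,
$g(T)$ is at most the number of slots of $T\setminus P$ that do not hold a job
inside $T$.
\item[(b)] At most $\eps W(U)$ jobs are absorbed.
\item[(c)] Fix $T$ and a moment between events. From then on, at most $g(T)$
unabsorbed jobs arrive that are inside the union of $T$ and the core at their
arrival.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part of~(a) holds by the choice of $P$. For the second, $g(T)$ is
$|T\setminus P|$ minus the number of jobs that $\tau$ counts for $P\cup T$ but
not for $P$. Every job inside $T$ that occupies a slot of $T\setminus P$ is such
a job.

For~(b), the value $\tau(P)-\eps W(P)$ starts at most at $0$, never increases,
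and drops by one with each absorbed job. It is always at least $-\eps W(U)$.

For~(c), each job in question decreases $g(T)$ by one, and $g(T)\ge0$ between
events. So it suffices to show that $g(T)$ never increases. This is clear for
insertions. Fixing a slot changes the set of its job in $\tau$ only if the slot
is outside $P$. Such a job is not counted for $P$ before or after, so $g(T)$ does
not increase. Finally, let an update replace $P$ by $P'$. Before the preceding
event, every proper superset $X$ of $P$ had $\tau(X)\ge\tau(P)+1$, by~(a) and
integrality. So $\tau(X)\ge\tau(P)$ holds after the event. By submodularity,
\[
\tau(P'\cup T)-\tau(P')\le\tau(P\cup T)-\tau\bigl(P'\cap(P\cup T)\bigr)
\le\tau(P\cup T)-\tau(P).\qedhere
\]
\end{proof}

We obtain an over-time version of~\cite[Lemma~6]{BHR}.

\begin{lemma}\label{lem:tail}
For every $k\ge1$, at most $(n\ln n)/k$ jobs have cost at least $k$.
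\end{lemma}

\begin{proof}
Take $W(T)=|T|$ and $\eps=(\ln n)/k$, where we may assume $0<\eps<1$. By
Lemma~\ref{lem:core}(b), it suffices to show that every job of cost at least $k$
is absorbed. Suppose that one is not. At its arrival, let
$C_i=\{s\in U:\ell(s)\ge k-i\}$ and $V_i=|C_i\setminus P|$. Then $V_0\ge1$.
Lemma~\ref{lem:core}(a) and~\eqref{eq:level} give $\eps V_i<V_i-V_{i-1}$ for
$i=1,\dots,k$. Hence, $V_0<(1-\eps)^kn\le1$, a contradiction.
\end{proof}

\subsection{Cost ranges and rings}

Lemma~\ref{lem:tail} bounds the total cost of the jobs with cost in $[L,2L)$ by
$O(n\log n)$. With interval constraints, we obtain the same bound on average for
ranges $[L,ML)$, where $M$ is a small power of $\log n$. We split the cost of a
job into \emph{rings} around its interval. Rings next to a large component of
the core can be counted directly. A random choice of the weight $W$ then lets us
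charge the other rings to a small subset of these. The randomness is only part
of the analysis.

Renumber $U$ as $1,\dots,n$ in order, so that every $I_j$ is an interval. The
\emph{components} of a set are its maximal intervals. Let $n$ be large, and set
\[
\Lambda=\log n,\qquad M=\lfloor\Lambda^{1/12}\rfloor,\qquad K=M^{10},\qquad
\rho=n^{1/K},\qquad R=8\Lambda^2 .
\]
Note that $\rho$ grows faster than every fixed power of $\Lambda$.

The closed intervals of~\cite{AAB} have surplus zero. We call an interval $J$
\emph{almost closed} if $\sigma(J)\le|J|/R$. For a nonempty set $T$, let $u(T)$
be the minimum of $\max\{1,\sigma(J)\}$ over all almost closed intervals
$J\supseteq T$, or $n$ if there is none. The \emph{class} of $T$ is
$\lfloor\log_\rho u(T)\rfloor\in\{0,\dots,K\}$. We use the same notation for
single slots. The value $u(T)$ is monotone in $T$ and never increases over time.

By Lemma~\ref{lem:tail}, the jobs of cost below $\Lambda^{10}$ have total cost
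$O(n\Lambda\log\Lambda)$. We divide the other costs into
$O(\Lambda/\log\Lambda)$ \emph{ranges} $[L,ML)$ with $L=\Lambda^{10}M^t$,
$t=0,1,\dots$ A slot is \emph{active} for such a range while its level is in
$[L/2,ML)$. Let $\kappa_L$ be the number of pairs $(s,x)$ such that slot $s$ has
class $x$ at some moment when it is active.

\begin{lemma}\label{lem:range}
The jobs with cost in $[L,ML)$ have total cost $O((n+\kappa_L)\Lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Levels never decrease. So the periods in which a slot is active for every second
range are disjoint and consecutive. Its class never increases, and thus changes
at most $K$ times in total. Hence,
$\sum_L\kappa_L\le n\,(O(\Lambda/\log\Lambda)+2K)=O(n\Lambda/\log\Lambda)$.
Summing Lemma~\ref{lem:range} over all ranges proves the theorem.
\end{proof}

It remains to prove Lemma~\ref{lem:range}. Fix a range, write
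$\kappa=\kappa_L$, and set
\[
\eps=\frac{\Lambda}{ML}\le\Lambda^{-9},\qquad
\theta=\frac{L}{MK}\ge\frac1\eps .
\]

\paragraph{The weight.}
\emph{Select} each class independently with probability $M^{-2}$. Let $Z$ be the
set of slots $s$ for which there is a pair $(s,x)$ counted by $\kappa$ such that
one of $x,x+1,x+2$ is selected. With $\varphi(z)=z+(z\log z)/\Lambda$, define
\[
W(T)=M^2|T\cap Z|+\sum_{Q\text{ component of }T}\varphi(|Q|).
\]
Then $W(T)\le\Lambda|T|$ and $\mathbb E\,W(U)\le2n+3\kappa$.

The function $\varphi$ rewards the merging of components. Let $X\subseteq U$,
and let $H$ be an interval that is a component of $X\cup H$. Split $H$ into
\emph{parts}, namely the components of $X\cap H$ and the single slots of
$H\setminus X$. If their sizes are $z_1\ge z_2\ge\cdots$, then
$\varphi(|H|)-\sum_a\varphi(z_a)=\sum_az_a\log(|H|/z_a)/\Lambda$. All parts but
the first have size at most $|H|/2$, and $\varphi(1)=1$. Therefore,
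\begin{equation}\label{eq:merge}
W(X\cup H)-W(X)\ \ge\ |H\setminus X|+M^2|(H\setminus X)\cap Z|
+\frac{|H|-z_1}{\Lambda}.
\end{equation}
In particular, $W$ is strictly increasing. From now on, $P$ is the core for
$\eps$ and $W$. Every component $Q$ of $P$ satisfies
\begin{equation}\label{eq:comp}
\sigma(Q)\le\tau(Q)\le\eps W(Q)\le\eps\Lambda|Q|.
\end{equation}
Indeed, $\tau-\eps W$ is additive over components, since all jobs have
intervals. By minimality, its value on a component of the updated core is at
most the sum of its values on the old components contained in it. These are
nonpositive by induction.

\paragraph{Rings.}
Consider the moment just before the insertion of a job $j$ of cost
$k\in[L,ML)$. For $0\le i\le\lfloor k/2\rfloor+1$, let $C_i$ be the component of
$\{s\in U:\ell(s)\ge k-i\}$ that contains $I_j$. We call the indices
$i=1,\dots,\lfloor k/2\rfloor$ the \emph{rings} of $j$. The class of ring $i$ is
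the class of $C_i$. It is non-decreasing in $i$ and does not depend on the
selection.

Suppose that $j$ is not absorbed. Let $H_i$ be the component of $P\cup C_i$ that
contains $C_i$, and set
\[
V_i=V(H_i),\qquad G_i=H_i\setminus H_{i-1}.
\]
We have $1\le V_i\le\Lambda|H_i|$ and $H_i\setminus P=C_i\setminus P$.
By~\eqref{eq:level}, each slot of $C_i$ with level above $k-i$ holds a job inside
$C_i$. The slots of $C_i\setminus P$ with level exactly $k-i$ lie in $G_i$. So
\eqref{eq:merge} and Lemma~\ref{lem:core}(a) give
\begin{equation}\label{eq:growth}
V_i-V_{i-1}\ \ge\ |G_i\setminus P|\ \ge\ g(H_i)\ >\ \eps V_i .
\end{equation}

Call $i$ \emph{slow} if $V_i-V_{i-1}\le\eps\Lambda V_i$. Call ring $i$
\emph{regular} if $i$ and $i+1$ are slow and $\eps V_i\ge1$. At most
$\ln(\Lambda n)/(\eps\Lambda)\le1/\eps$ indices are not slow.
By~\eqref{eq:growth}, $V_i$ grows by at least one in each step. Hence, $j$ has at
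most $3/\eps\le3\theta$ irregular rings.

For slow $i$, inequality~\eqref{eq:merge} with $X=P\cup H_{i-1}$ gives
$\min\{|H_{i-1}|,|G_i|\}\le\eps\Lambda^2V_i$. Since
$|H_{i-1}|\ge V_{i-1}/\Lambda\ge V_i/(2\Lambda)$ exceeds this bound,
\begin{equation}\label{eq:thin}
|G_i|\le\eps\Lambda^2V_i .
\end{equation}
We charge ring $i$ to the slots
\[
Y_i=\{s\in C_i\setminus P:\ \ell(s)=k-i\text{ and }u(s)>\eps V_i/32\}
\subseteq G_i .
\]
All of them are active.

\begin{lemma}\label{lem:marked}
For a regular ring $i$, we have $\eps V_i/2<|Y_i|\le\eps\Lambda V_i$, and there
is a set $T_i\supseteq H_i$ with $g(T_i)\le2|Y_i|$.
\end{lemma}

\begin{proof}
The upper bound on $|Y_i|$ follows from~\eqref{eq:growth}, as $i$ is slow.

Each slot of $C_i\setminus(P\cup Y_i)$ with level $k-i$ lies in an almost closed
interval of surplus at most $\eps V_i/32$. Take a minimal family of such
intervals that covers these slots. Each member meets $G_i$, and no slot lies in
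three members. The set $G_i$ has at most two components, so at most eight
members are not contained in it. Their total surplus is at most $\eps V_i/4$.
The other members have total surplus at most $2|G_i|/R\le\eps V_i/4$,
by~\eqref{eq:thin}.

Let $T_i$ be the union of $H_i$ and the family. A slot of $T_i\setminus P$ that
does not hold a job inside $T_i$ lies in $Y_i$ or is counted by the surplus of a
member. By Lemma~\ref{lem:core}(a),
\[
\eps V_i\le\eps V(T_i)<g(T_i)\le|Y_i|+\eps V_i/2 .
\]
Both remaining claims follow.
\end{proof}

A regular ring $i$ is \emph{anchored} if $H_i$ begins or ends with a component
of $P$ of size at least $RV_i$, its \emph{anchor}. Otherwise, it is
\emph{loose}.

\subsection{Anchored rings}

Call an anchored ring \emph{wide} if $u(C_i)\le\rho^{M^4+2}\eps V_i$.

\begin{lemma}\label{lem:anchored}
For every selection, the unabsorbed jobs of the range have $O(n\Lambda)$
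anchored rings in total, of which $O(\kappa\Lambda/M^6)$ are wide.
\end{lemma}

\begin{proof}
Say that an anchored ring $i$ \emph{uses} the pair $(y,w)$ if $y\in Y_i$ and $w$
is the power of two with $w\le|Y_i|<2w$. We claim that each pair is used by at
most $8w$ rings. These rings belong to distinct jobs, since the sets $Y_i$ of one
job are disjoint.

By symmetry, it suffices to prove the bound $4w$ for rings whose anchor is at
the left end. By~\eqref{eq:thin}, such an anchor is larger than $G_i$. So it
meets $H_{i-1}$ and is contained in it. Hence, the interval of the job lies
between the first slot of the anchor and $y$.

Consider the first such ring $i$ that uses $(y,w)$, with anchor $Q$. Consider a
later one, whose core, anchor, weight and charged set we denote by $P'$, $Q'$,
$V'$ and $Y'$. Let $\widetilde Q\supseteq Q$ be a component of $P'$. It lies to
the left of $y$, since $y\notin P'$. Suppose that $Q'$ is a different component
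to the left of $\widetilde Q$. Then the set $H$ of the later ring contains both,
and~\eqref{eq:merge} gives
\[
V'\ge\min\{|Q'|,|\widetilde Q|\}/\Lambda\ge8\Lambda\min\{V',V_i\}.
\]
Thus $V'\ge8\Lambda V_i$. By Lemma~\ref{lem:marked},
$|Y'|>4\eps\Lambda V_i\ge4|Y_i|\ge4w$, a contradiction.

So the later job lies between the first slot of $\widetilde Q$ and $y$, and is
inside $P'\cup T_i$. By Lemmas~\ref{lem:core}(c) and~\ref{lem:marked}, there are
at most $g(T_i)<4w$ such jobs, including the first. This proves the claim.

Let each ring pay $1/w$ to every pair $(y,w)$ it uses. It pays at least $1$ in
total, and each pair receives at most $8$. There are at most $n(\Lambda+1)$
pairs, which gives the first bound.

If a wide ring uses $(y,w)$, then $\eps V_i/4<w\le\eps\Lambda V_i$ and
$\eps V_i/32<u(y)\le\rho^{M^4+2}\eps V_i$. If $x$ is the current class of $y$, it
follows that
\[
\rho^{x-M^4-3}\le w\le\rho^{x+2}.
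\]
This leaves $O(M^4\log\rho)=O(\Lambda/M^6)$ values of $w$. As $y$ is active,
there are at most $\kappa$ choices of $(y,x)$, which gives the second bound.
\end{proof}

\subsection{Loose rings}

\begin{lemma}\label{lem:loose}
A loose ring $i$ of class $x$ satisfies $\eps V_i\ge\rho^{x-1}$. An unabsorbed job
has at most $3M^2\theta$ loose rings of each class, and at most $5\theta$ loose
rings of each selected class.
\end{lemma}

\begin{proof}
The jobs in $C_i$ are inside $C_{i+1}\subseteq H_{i+1}$. The set
$H_i\setminus C_i$ is covered by at most two components of $P$, one at each end
of $H_i$. As the ring is loose, both are smaller than $RV_i$.
By~\eqref{eq:comp}, \eqref{eq:thin} and $V_{i+1}\le2V_i$,
\[
\sigma(H_{i+1})\le|G_{i+1}|+2\eps\Lambda RV_i\le17\eps\Lambda^3V_i .
\]
Since $|H_{i+1}|\ge V_i/\Lambda$ and $\eps\le\Lambda^{-9}$, the interval
$H_{i+1}$ is almost closed. Using $\eps V_i\ge1$, we obtain for every $y\in Y_i$
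\[
\eps V_i/32<u(y)\le u(C_i)\le\rho\,\eps V_i .
\]
As $Y_i\neq\emptyset$, this gives $\rho^{x-1}\le\eps V_i<\rho^{x+2}$. It also
shows that all slots of $Y_i$ have class $x-2$, $x-1$ or $x$.

So the values $V_i$ of the loose rings of class $x$ differ by a factor of at
most $\rho^3$. By~\eqref{eq:growth}, $V_{i-1}\le(1-\eps)V_i$. Since
$(\ln\rho)/\eps=M^2\theta\ln2$, the number of these rings is at most
$1+3(\ln\rho)/\eps\le3M^2\theta$.

If $x$ is selected, then $Y_i\subseteq Z$ for each of them. Now~\eqref{eq:merge}
and Lemma~\ref{lem:marked} give $V_i-V_{i-1}\ge M^2\eps V_i/2$. So their number
is at most $1+6(\ln\rho)/(M^2\eps)\le5\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Fix a job $j$ of cost $k_j\in[L,ML)$. Call a class \emph{populated} if it
contains at least $9\theta$ rings of $j$. This does not depend on the selection.
A \emph{successor} of a populated class $x$ is a class in $(x,x+M^4]$ that is
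populated and selected. Let $X_j$ be the number of populated classes without a
successor.

Divide the classes into $M^6+1$ groups of at most $M^4$ consecutive classes. The
$a$-th last populated class of a group has no successor with probability at most
$(1-M^{-2})^{a-1}$. Hence,
\[
\mathbb E\,X_j\le(M^6+1)M^2\le2M^8 .
\]

Let $\alpha_j$ and $\beta_j$ be the numbers of anchored and of wide rings of
$j$, both zero if $j$ is absorbed. Suppose that $j$ is not absorbed. Let $x$ be a
populated class that contains a loose ring and has a successor $x'$. Class $x'$
has at least $9\theta$ rings, of which at most $3\theta$ are irregular and at
most $5\theta$ are loose. So at least $\theta$ of them are anchored. Each such
ring $i$ comes after the loose ring of class $x$. Therefore,
$\eps V_i\ge\rho^{x-1}$ by Lemma~\ref{lem:loose}, while
$u(C_i)<\rho^{x+M^4+1}$. Thus, these rings are wide.

Class $x'$ is a successor of at most $M^4$ classes, which together contain at
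most $3M^6\theta$ loose rings. So the populated classes with a successor contain
at most $3M^6\beta_j$ loose rings. We now count the irregular rings, the anchored
rings, and the loose rings in classes that are not populated, that lack a
successor, or that have one:
\[
\lfloor k_j/2\rfloor\le3\theta+\alpha_j+9\theta(K+1)+3M^2\theta X_j+3M^6\beta_j .
\]
If $j$ is absorbed, the inequality holds after adding $ML$ to the right-hand
side. For large $n$,
\[
1+3\theta+9\theta(K+1)+3M^2\theta\,\mathbb E X_j\le16K\theta=16L/M\le k_j/4 .
\]
Taking expectations, we obtain
\[
k_j/4\le ML\cdot\Pr[j\text{ is absorbed}]+\mathbb E\,\alpha_j
+3M^6\,\mathbb E\,\beta_j .
\]
Sum this over all jobs of the range. By Lemma~\ref{lem:core}(b), the first terms
contribute at most $ML\,\eps\,\mathbb E\,W(U)\le(2n+3\kappa)\Lambda$. By
Lemma~\ref{lem:anchored}, the other terms contribute
$O(n\Lambda)+O(\kappa\Lambda)$.
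\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together show that the worst-case
number of reassignments of FirstFit with the lex-min rule is
$\Theta(n\log^2n/\log\log n)$, both for ICBMT and for Static ICBMT.

\section{Relaxing the interval constraint}

Section~\ref{sec:core} applies to arbitrary feasible sets. Hence, the bound of
Bernstein, Holm and Rotenberg~\cite{BHR} remains valid when slots become fixed.

\begin{theorem}\label{thm:bmt}
Under every path choice rule, FirstFit makes at most $n\ln n\,(1+\ln n)$
reassignments on every instance of BMT with $n$ jobs.
\end{theorem}

\begin{proof}
The total cost is the sum, over $k=1,\dots,n$, of the number of jobs with cost
at least $k$. By Lemma~\ref{lem:tail}, this is at most
$\sum_{k=1}^n(n\ln n)/k\le n\ln n\,(1+\ln n)$.
\end{proof}

\end{document}
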